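# Ciphertext Overhead and Quantum Shannon Impossibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** A longer ciphertext cannot shorten the key of a perfect quantum encryption scheme. We show that it can under weak secrecy, where the adversary holds no entangled side information, and we bound the price. Let $n$ qubits be encrypted with correctness error at most $1/2$ and weak secrecy error $2^{-s}$, where $s\le n/6$ is sufficiently large. A length-preserving scheme then needs $n+2s-O(1)$ key bits. This proves a conjecture of Dickinson and Nayak in this range, and we show that the conjecture fails at $s=n/2$. For fixed $0<\eta<1$ and large $s\le n/6$, the least number of extra ciphertext qubits that permits a key of $n+(1+\eta)s$ bits is $\Theta(s)$, with a constant between $\Omega(\log(1/\eta))$ and $O(1/\eta)$.

## I. Introduction

By Shannon's theorem, perfect secrecy costs one key bit per message bit [1]. For $n$ qubits it costs $2n$ key bits [2, 3], even if the sender may enlarge the ciphertext with an ancilla [3, 4]. Lai and Chung [5] extended this impossibility to schemes with correctness error $\gamma$ and secrecy error $\epsilon$. They also considered *weak* information-theoretically secure (ITS) schemes, which need only hide messages from an adversary without a reference system. For a weak ITS scheme with key set $K$ and $\epsilon=o(2^{-n})$, they gave the bound
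$$\log|K|\ge 2n+\log\left(1-\gamma-\sqrt{2^n\epsilon}\right).\tag{1}$$
Their definition allows an arbitrary ciphertext system, but its dimension appears in none of their bounds.

Write $s=\log(1/\epsilon)$. Hayden *et al.* discovered that weak secrecy with moderate $\epsilon$ needs only about $n$ key bits [6]. Ambainis and Smith obtained $n+2s$ bits by appending $2n$ bits to the ciphertext [7]. Dickinson and Nayak gave a length-preserving scheme with $n+2s+O(1)$ bits and conjectured that this is optimal up to an additive constant [8]. Later constructions have the same term $2s$ [9, 10]. To our knowledge, no published scheme improves on it. The only general lower bound we know for unitary schemes in this regime is the rank bound $n-O(\epsilon)$ [8].

We ask how many extra ciphertext qubits it takes to reduce the term $2s$. Call their number $a$ the *overhead*, and let $\gamma\le 1/2$. We first prove that, for $18\le s\le n/6$,
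$$\log|K|+a\ge n+2s-O(1)\tag{2}$$
(Theorem 12). The case $a=0$ is the Dickinson–Nayak conjecture in this range, for arbitrary encryption and decryption channels. Some restriction on $s$ is necessary: at $s=n/2$, a Pauli scheme saves an unbounded number of key bits (Example 2).

Next, overhead does help. For every $s\ge1$ and every power of two $m\ge2$, we construct a perfectly correct scheme with
$$\log|K|\le n+s+\frac{3s}{m}+\log m+O(1),\qquad a=O(ms)\tag{3}$$
(Theorem 8). If $O(n)$ further classical bits are sent, it runs in time polynomial in $n$ and $m$.

Finally, for $s\le n/6$, no fixed multiple of $s$ extra qubits brings the coefficient of $s$ down to 1 (Theorem 13). Together these results show that, for fixed $0<\eta<1$ and sufficiently large $s\le n/6$, the least overhead $a^*$ for a key of $n+(1+\eta)s$ bits satisfies
$$\Omega\big(s\log(1/\eta)\big)\le a^*\le O(s/\eta),\tag{4}$$
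with absolute implied constants (Corollary 14).

Section II collects notation and operator inequalities. Section III gives the definitions and constructions, Section IV proves the impossibility results, and Section V discusses what remains open.

## II. Preliminaries

A system $C$ has Hilbert space $\mathcal C$ of finite dimension $d_C$, and $L(\mathcal C)$ is the space of operators on it. Logarithms are binary and $d=2^n$. We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Hilbert–Schmidt and Schatten 1-norms, and $\|\cdot\|_{\rm tr}=\frac12\|\cdot\|_1$. The Pauli matrices are $\sigma_0,\dots,\sigma_3$.

Let $R$ be a reference system of dimension $d$. An operator on $RC$ is written $Z=\sum_{i,j}|i\rangle\langle j|\otimes Z_{ij}$, and its partial transpose $Z^\Gamma$ has blocks $(Z^\Gamma)_{ij}=Z_{ji}$. Partial transposition preserves the Hilbert–Schmidt inner product. Expanding in blocks gives
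$$\mathrm{tr}_R (Z^\Gamma)^2=\mathrm{tr}_R Z^2,\qquad \mathrm{tr}_C (Z^\Gamma)^2=(\mathrm{tr}_C Z^2)^{T}.\tag{5}$$

The Choi operator of a map $\Psi:L(\mathbb C^d)\to L(\mathcal C)$ is
$$J_\Psi=\frac1d\sum_{i,j}|i\rangle\langle j|\otimes\Psi(|i\rangle\langle j|).$$
Conversely, an operator $X\ge0$ on $RC$ defines a completely positive map $\hat X$ by $\hat X(|i\rangle\langle j|)=X_{ij}$. We regard such maps as operators between Hilbert–Schmidt spaces, with adjoint $\dagger$ and trace $\mathrm{Tr}$. Then $\|\hat X\|_2=\|X\|_2$. If both partial traces of $X$ are at most $\mathbb I$, then $\|\hat X\|\le1$. Indeed, summing over the Kraus operators $A$ of $\hat X$,
$$|\mathrm{tr}\,y^\dagger\hat X(x)|^2\le\sum_A\|Ax\|_2^2\sum_A\|yA\|_2^2\le\|x\|_2^2\|y\|_2^2 .$$

We use two known theorems.

**Theorem 1** (noncommutative little Grothendieck theorem [11]). Let $\Lambda$ be a linear map from $L(\mathcal C)$ to a Hilbert space, with $\|\Lambda(x)\|\le\beta\|x\|$ for all $x$. Then there are density operators $\omega_1,\omega_2$ such that, for all $x$,
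$$\|\Lambda(x)\|^2\le\beta^2\left(\mathrm{tr}\,\omega_1x^\dagger x+\mathrm{tr}\,\omega_2xx^\dagger\right).$$

**Theorem 2** (metric uncertainty relations; a weak form of [12, Theorem 2.5]). There is a constant $c_0$ with the following property. If $0<\delta<1$ and $d_B\ge c_0/\delta^2$, there are at most $c_0/\delta^3$ unitaries $U_\nu$ on $AB$ such that every state $\rho$ satisfies
$$\mathbb E_\nu\|p_\nu-\mathrm{unif}\|_1\le\delta.\tag{6}$$
Here $\nu$ is uniform, and $p_\nu$ is the outcome distribution when $A$ is measured in the computational basis in the state $U_\nu\rho U_\nu^\dagger$.

Any unitary 2-design also satisfies (6) when $d_B\ge\delta^{-2}$. For pure $\rho$ it gives $\mathbb E\sum_xp_\nu(x)^2=(d_B+1)/(d_Ad_B+1)$, so Cauchy–Schwarz bounds the left side by $d_B^{-1/2}$. Mixed states follow by convexity.

The next estimate is standard in noncommutative moment computations; see Buchholz [13].

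**Lemma 3.** Consider a sum of operator products $\sum A^{(1)}A^{(2)}\cdots A^{(l)}$ in which each summation index occurs in exactly two factors. For each factor, form a block matrix: label its rows by the indices shared with earlier factors, and its columns by those shared with later factors. The norm of the sum is at most the product of the norms of these block matrices.

*Proof.* Tensor each block matrix with the identity on the indices that join a factor before it to a factor after it. The sum is the product of the resulting operators. ∎

**Corollary 4.** For $X\ge0$ and any $H$ on $RC$,
$$\|X^\Gamma\|\le\min\{\|\mathrm{tr}_RX\|,\|\mathrm{tr}_CX\|\},\qquad \|(X^\Gamma HX^\Gamma)^\Gamma\|\le\|H\|\,\|X\|\,\|\mathrm{tr}_RX\|.$$

*Proof.* Factor $X_{ij}=T_iT_j^\dagger$. Then $\|\sum T_iT_i^\dagger\|=\|\mathrm{tr}_RX\|$ and $\|\sum T_i^\dagger T_i\|=\|X\|$. Writing $|i\rangle$ for $|i\rangle\otimes\mathbb I_C$, apply Lemma 3 to
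$$X^\Gamma=\sum_{i,j}|i\rangle T_jT_i^\dagger\langle j|,\qquad (X^\Gamma HX^\Gamma)^\Gamma=\sum_{i,j,k,l}|i\rangle T_kT_j^\dagger H_{kl}T_iT_l^\dagger\langle j|.$$
The bound by $\|\mathrm{tr}_CX\|$ follows by exchanging the systems, since the two partial transposes of $X$ have the same spectrum. ∎

The first of these inequalities is known, as is the bound $\|X^\Gamma\|\le\|\hat X\|$; see Cariello [14]. We need a fourth-order relative of the latter.

**Lemma 5.** Let $0\le X\le G$, let $H$ be Hermitian, and put $N=|H^\Gamma|$. Then
$$|\mathrm{tr}(G^\Gamma X^\Gamma HX^\Gamma)|\le\mathrm{Tr}(\hat G\hat G^\dagger\hat N\hat X^\dagger).$$

*Proof.* If $\hat P$ has the single Kraus operator $A$, then $P^\Gamma(v\otimes w)=A^\dagger w\otimes Av$. Hence the product of four such partial transposes, with Kraus operators $A,B,D,B'$, has trace
$$\mathrm{tr}(A^\dagger BD^\dagger B')\,\mathrm{tr}(AB^\dagger DB'^\dagger).$$
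The modulus of the first factor equals that of the second with $B$ and $B'$ exchanged.

Write $H^\Gamma=N_+-N_-$ with $N_\pm\ge0$ and $N=N_++N_-$. Let $A$ run over Kraus operators of $\hat G$, let $B,B'$ run over those of $\hat X$, and let $D$ run over those of $\hat N_+$ and $\hat N_-$. By Cauchy–Schwarz,
$$|\mathrm{tr}(G^\Gamma X^\Gamma HX^\Gamma)|\le\sum|\mathrm{tr}(AB^\dagger DB'^\dagger)|^2=\mathrm{Tr}(\hat G\hat X^\dagger\hat N\hat X^\dagger).$$
Letting $B$ also run over Kraus operators of $\hat G-\hat X$ only increases the sum. ∎

## III. Weak ITS Encryption with Ciphertext Overhead

We follow the definitions of [5].

**Definition 6.** A scheme on $n$ qubits consists of a distribution on a finite key set $K$ and channels $\mathsf{Enc}_k:L(\mathbb C^d)\to L(\mathcal C)$ and $\mathsf{Dec}_k:L(\mathcal C)\to L(\mathbb C^d)$. Put $\Phi=\sum_k\Pr(k)\,\mathsf{Enc}_k$.

1. (Correctness) The scheme has correctness error $\gamma$ if $\|(\mathrm{id}\otimes\mathsf{Dec}_k\mathsf{Enc}_k)(\rho)-\rho\|_{\rm tr}\le\gamma$ for every $k$ and every joint state $\rho$ of a reference and the message.
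2. (Weak secrecy) It is weak ITS with secrecy error $\epsilon=2^{-s}$ if $\|\Phi(\rho)-\Phi(\rho')\|_{\rm tr}\le\epsilon$ for all message states $\rho,\rho'$.
3. (Overhead) Its overhead is $a=\log d_C-n$. Classical bits in the ciphertext count towards $a$.

Our construction arranges that whatever escapes the key appears in the ciphertext as a *transpose*, as in the Werner–Holevo channel [15]. Without a reference system, each transposed qubit halves the size of the leak. To keep the ciphertext short, we read exponentially many nearly disjoint strings from one small table, in the spirit of Nisan–Wigderson designs [16].

**Lemma 7.** Let $0\le\kappa\le r$ be integers and let $m=2^\mu\ge2$. There is a perfectly correct scheme on $r$ qubits with $r+\kappa$ key bits, overhead at most $2mr$, and running time polynomial in $r$ and $m$, such that
$$\|\Phi(\rho)-\mathbb I/d_C\|_1\le m\,2^{3r/(2m)-\kappa}$$
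for every state $\rho$. If $\kappa=r$, the left side is zero.

*Proof.* The sender picks uniform $\tau_1,\dots,\tau_{r-1}\in\mathbb F_2^\mu$ and includes them in the ciphertext. For $g\in\mathbb F_2^r$, put $L_i(g)=\sum_{l<i}g_l\tau_{i-l}$.

A *table* $z$ consists of $r$ rows $z_i:\mathbb F_2^\mu\to\mathbb F_2$. Let $\mathrm{head}(z)=(z_i(0))_i$, let $\mathrm{tail}(z)$ be the list of all other entries, and let $\mathrm{sum}(z)=(\sum_vz_i(v))_i$. The group $\mathbb F_2^r$ acts on tables by
$$(g\cdot z)_i(v)=z_i(v+L_i(g))+g_i .$$
This action preserves $\mathrm{sum}(z)$ because $m$ is even. Since $L_i(g)$ depends only on $g_1,\dots,g_{i-1}$, the map $g\mapsto\mathrm{head}(g\cdot z)$ is a bijection, and it can be inverted one bit at a time.

*The scheme.* The key is a uniform pair $\xi,\zeta\in\mathbb F_2^r$, with $\zeta$ supported on the last $\kappa$ coordinates. The sender privately picks a uniform table $y$ with zero head and applies
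$$|x\rangle|y\rangle\longmapsto(-1)^{\langle\zeta,g\rangle}\,|\mathrm{tail}(z)\rangle\,|\mathrm{sum}(z)+\xi\rangle,\tag{7}$$
where $g$ is determined by $\mathrm{head}(g\cdot y)=x$, and $z=g\cdot y$.

The tail and the sum determine $z$. From $z$ we recover $x=\mathrm{head}(z)$, then $g$ from $\mathrm{head}(g\cdot z)=0$, and then $y=g\cdot z$. Thus (7) is a signed permutation of the basis of $mr$ qubits that is efficiently computable in both directions. The receiver inverts it and discards $y$, so the scheme is perfectly correct. The overhead is $(m-1)r+\mu(r-1)\le2mr$.

*Secrecy.* Fix $\tau$. The last register of (7) equals $\mathrm{sum}(y)+\xi$ for every $x$. Averaging over $\xi$ therefore makes it maximally mixed and independent of the rest.

Averaging over $\zeta$ keeps the coherence between $g$ and $g'$ exactly when $h=g+g'$ lies in the subspace $\mathcal G$ of vectors that vanish on the last $\kappa$ coordinates. Hence the tail register is in the state $\sum_{h\in\mathcal G}\Phi_h(\rho)$, where
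$$\Phi_h(\rho)=2^{-(m-1)r}\sum_z\langle\mathrm{head}(z)|\rho|\mathrm{head}(h\cdot z)\rangle\;|\mathrm{tail}(z)\rangle\langle\mathrm{tail}(h\cdot z)|.$$
The term $h=0$ is maximally mixed, and it is the only term when $\kappa=r$.

Each $\Phi_h$ is a tensor product over rows. If $L_i(h)=0$, the $i$th factor is
$$\omega\mapsto2^{1-m}\,\mathrm{tr}(\sigma_1^{h_i}\omega)\,(\sigma_1^{h_i})^{\otimes(m-1)}.$$
If $L_i(h)=v\neq0$, the action exchanges entries $0$ and $v$, and the factor is
$$\omega\mapsto2^{1-m}\,\sigma_1^{h_i}\omega^T\sigma_1^{h_i}\otimes U,$$
where $U$ is a permutation matrix on the other $m-2$ qubits.

Let $S(h)=\{i:L_i(h)\ne0\}$. Up to unitaries and the scalar $2^{-(m-1)r}$, the map $\Phi_h$ traces out the qubits outside $S(h)$, transposes the *whole* remaining operator, and tensors it with a unitary on $(m-1)r-|S(h)|$ qubits. A full transposition preserves $\|\cdot\|_1$, so
$$\|\Phi_h(\rho)\|_1\le2^{-|S(h)|}.$$

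There are $2^{r-\kappa-j}$ vectors $h\in\mathcal G$ whose first nonzero coordinate is $j$. For such $h$ and $i>j$, the value $L_i(h)$ is $\tau_{i-j}$ plus a combination of earlier $\tau$'s. These values are therefore independent and uniform, and
$$\mathbb E_\tau\sum_{h\in\mathcal G\setminus\{0\}}2^{-|S(h)|}=\sum_{j=1}^{r-\kappa}2^{r-\kappa-j}\Big(\frac{1+1/m}{2}\Big)^{r-j}\le2^{-\kappa}m\Big(1+\frac1m\Big)^r .$$
Since $\tau$ is a uniform classical register, this bounds $\|\Phi(\rho)-\mathbb I/d_C\|_1$. Finally, $\log(1+1/m)\le3/(2m)$. ∎

When $n$ is much larger than $s$, only about $2s$ qubits need this treatment. The reduction follows the quantum identification protocol of Fawzi, Hayden and Sen [12].

**Theorem 8.** For every $n$, every $s\ge1$ and every power of two $m\ge2$, there is a perfectly correct weak ITS scheme on $n$ qubits with secrecy error $2^{-s}$, overhead $O(ms)$, and
$$\log|K|\le n+s+3s/m+\log m+O(1).$$
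With overhead $O(ms+n)$, the scheme can be made to run in time polynomial in $n$ and $m$.

*Proof.* Let $c_1$ be a sufficiently large absolute integer constant, and put
$$r=\min\{n,\lceil2s\rceil+c_1\},\qquad \kappa=\min\{r,\lceil s+1+\log m+3r/(2m)\rceil\}.$$
The output of the scheme of Lemma 7 is then within $\epsilon/2$ of maximally mixed in $\|\cdot\|_1$. If $r=n$, we are done.

Otherwise, split the message into $A$ and $B$, where $B$ has $r$ qubits. Apply a random $U_\nu$ satisfying (6) with $\delta=\epsilon/2$, and include $\nu$ in the ciphertext. Use $n-r$ key bits to apply a random power of $\sigma_3$ to each qubit of $A$, and encrypt $B$ by Lemma 7. The receiver can undo every step.

Given $\nu$, the adversary sees $\sum_xp_\nu(x)|x\rangle\langle x|\otimes\omega_{\nu,x}$, where each $\omega_{\nu,x}$ is within $\epsilon/2$ of maximally mixed. So the ciphertext is within $\epsilon$ of a fixed state in $\|\cdot\|_1$, which gives secrecy error $\epsilon$.

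The key has $n+\kappa$ bits. By Theorem 2, $\nu$ takes $O(s)$ bits. For the efficient version, use instead the exact 2-design of [17], which is sampled from $O(n)$ random bits and implemented in polynomial time. ∎

**Example 1.** For $\epsilon=2^{-0.9n}$, the bound $n+2s$ offers nothing over the quantum one-time pad. Theorem 8 with $m=64$ gives a polynomial-time scheme with $O(n)$ ciphertext qubits and at most $1.95n+O(1)$ key bits. For general $s\ge 2$, taking $m\approx s$ gives $n+s+\log s+O(1)$ key bits with overhead $O(s^2)$.

**Example 2.** At $s=n/2$, transposition helps even without overhead. Let $n=2j(2^j-1)$. Let $\mathcal L\subset\mathbb F_2^n$ be the simplex code of dimension $j$ with each coordinate repeated $2j$ times, so that all its nonzero words have weight $n/2+j$. Encrypt with a uniform Pauli string $U$ whose set of $\sigma_2$ positions lies in $\mathcal L^\perp$.

On one qubit, $\frac14\sum_i(-1)^{[i=2]}\sigma_i\omega\sigma_i=\omega^T/2$. Expanding the indicator of $\mathcal L^\perp$ in characters therefore gives
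$$\sum_{U\in K}U\rho U=2^{2n-j}\sum_{c\in\mathcal L}2^{-|c|}\,\rho_c^T\otimes\frac{\mathbb I}{2^{n-|c|}},$$
where $\rho_c$ is the marginal of $\rho$ on the support of $c$. Put $\beta=\sum_{c\neq0}2^{-|c|}<2^{-n/2}$. Taking traces gives $|K|=2^{2n-j}(1+\beta)$.

Every ciphertext is thus a mixture of states with weight $1/(1+\beta)$ on $\mathbb I/d$. So the secrecy error is at most $2^{-n/2}$, while $\log|K|\le2n-\log n+O(\log\log n)$. The Dickinson–Nayak conjecture, which predicts $2n-O(1)$ here, therefore fails at the end of its range.

## IV. Quantum Shannon Impossibility for Short Ciphertexts

Call a completely positive, trace-nonincreasing map $\Psi:L(\mathbb C^d)\to L(\mathcal C)$ *$\epsilon$-hiding* if $\|\Psi(\rho)-\Psi(\rho')\|_{\rm tr}\le\epsilon$ for all states $\rho,\rho'$. The property is preserved when $\Psi$ is followed by any completely positive, trace-nonincreasing map. For $Z$ on $RC$, put
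$$[Z]=\max\Big\{\|Z\|,\ \|Z^\Gamma\|,\ \Big\|\sum Z_{ij}Z_{ij}^\dagger\Big\|^{1/2},\ \Big\|\sum Z_{ij}^\dagger Z_{ij}\Big\|^{1/2}\Big\}.$$
For Hermitian $Z$, the last two terms both equal $\|\mathrm{tr}_RZ^2\|^{1/2}$.

The following lemma is essentially the second-order Khintchine inequality of Haagerup and Pisier [18]. We include a proof by the truncation method of Haagerup and Musat [19].

**Lemma 9.** If $\Psi$ is $\epsilon$-hiding, then $|\mathrm{tr}\,ZJ_\Psi|\le12\epsilon[Z]+\|\mathrm{tr}_RZ\|/d$ for every $Z$.

*Proof.* Let $\Omega=\Psi(\mathbb I/d)$ and $\Delta(x)=\Psi(x)-\mathrm{tr}(x)\Omega$. Splitting $x$ into Hermitian parts shows that
$$\|\Delta(x)\|_1\le4\epsilon\|x\|_1.\tag{8}$$
Define
$$\ell(Z)=\mathrm{tr}\,Z\Big(J_\Psi-\frac{\mathbb I}{d}\otimes\Omega\Big)=\frac1d\sum_{i,j}\mathrm{tr}\,Z_{ij}\Delta(|j\rangle\langle i|),$$
and let $\ell^*$ be the maximum of $|\ell(Z)|$ over $[Z]\le1$. It suffices to show that $\ell^*\le12\epsilon$.

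Let $[Z]\le1$, and let $g,h$ be independent standard Gaussian vectors in $\mathbb R^d$. Write $Y=\sum g_ih_jZ_{ij}$ as $Y_0+Y_1$, where $Y_0$ is obtained by capping the singular values of $Y$ at $3/2$. Put $Z'_{ij}=\mathbb E\,g_ih_jY_1$. By (8),
$$|\ell(Z-Z')|=\frac1d\,\big|\mathbb E\,\mathrm{tr}\,Y_0\Delta(|h\rangle\langle g|)\big|\le6\epsilon .$$
We claim that $[Z']\le1/2$. This gives $\ell^*\le6\epsilon+\ell^*/2$, as required.

Since $(x-3/2)_+\le x^2/6$, functional calculus gives, for $p=1,2$,
$$|Y_1|^p\le(Y^\dagger Y/6)^p,\qquad |Y_1^\dagger|^p\le(YY^\dagger/6)^p.$$
Wick's formula writes $\mathbb E(YY^\dagger)^2$ as a sum of nine terms. Each has norm at most 1 by Lemma 3, because the block matrices that occur are the four in $[Z]$ and their adjoints. Bessel's inequality now gives
$$\sum Z'_{ij}Z'^\dagger_{ij}\le\mathbb E\,Y_1Y_1^\dagger\le\tfrac{9}{36}\mathbb I,$$
and the same bound holds for $\sum Z'^\dagger_{ij}Z'_{ij}$.

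Next, $Z'=\mathbb E\,|g\rangle\langle h|\otimes Y_1$, and $Y_1=|Y_1^\dagger|^{1/2}U|Y_1|^{1/2}$ by polar decomposition. The operator Cauchy–Schwarz inequality gives
$$\|Z'\|^2\le\tfrac1{36}\,\big\|\mathbb E\,|g\rangle\langle g|\otimes YY^\dagger\big\|\,\big\|\mathbb E\,|h\rangle\langle h|\otimes Y^\dagger Y\big\|\le\tfrac9{36},$$
since each expectation has three Wick terms, each of norm at most 1 by Lemma 3. Exchanging $g$ and $h$ bounds $\|Z'^\Gamma\|$ in the same way. ∎

**Definition 10.** A *witness of type $(\lambda,u,\alpha)$* is an $\epsilon$-hiding map $\Psi$, with some output system $C$, together with an operator $X$ on $RC$ such that
$$0\le X\le u\mathbb I,\qquad\mathrm{tr}_RX\le\mathbb I,\qquad\mathrm{tr}_CX\le\alpha\mathbb I,\qquad\mathrm{tr}\,XJ_\Psi\ge\lambda .$$

For an encryption scheme, $\lambda$ and $u$ will be about $d/|K|$, and $\alpha$ about $2^a$. The next lemma is the main step. If $\lambda$ is much larger than $\epsilon\sqrt u$, then large eigenvalues of $X^\Gamma$ must be responsible, and their eigenspace can serve as a new, shorter ciphertext.

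**Lemma 11.** Let $(\Psi,X)$ be a witness of type $(\lambda,u,\alpha)$. Put $t=\lambda/(96\epsilon)$ and $u'=u/t^2$, and assume that $u\le1$, $u'\le1$ and $\lambda\ge8/d$. Let $\Pi$ project onto the eigenspaces of $X^\Gamma$ whose eigenvalues exceed $t$ in modulus, and let $Z=(\Pi X^\Gamma)^\Gamma$. Then:

(a) $\mathrm{tr}\,ZJ_\Psi\ge\lambda/2$;

(b) $\alpha>t$;

(c) there is a witness of type $(\lambda^2/(4u),\,u',\,\alpha u')$.

*Proof.* By (5) and $X^2\le uX$,
$$\mathrm{tr}_R(X^\Gamma)^2\le u\mathbb I,\qquad\mathrm{tr}_C(X^\Gamma)^2\le u\alpha\mathbb I.\tag{9}$$

(a) Let $H$ be the inverse of $X^\Gamma$ on the range of $\Pi$, and zero on its complement. Then $Z^\Gamma=X^\Gamma HX^\Gamma$ and $\|H\|\le1/t$. Corollary 4 gives $\|Z\|\le u/t\le t$. As $u\le\sqrt u\le t$, it follows that $\|X-Z\|\le2t$.

Moreover, $\|(X-Z)^\Gamma\|\le t$, and $\mathrm{tr}_R(X-Z)^2\le u\mathbb I$ by (5) and (9). Hence $[X-Z]\le2t$. Since $\pm Z^\Gamma\le(X^\Gamma)^2/t$, we also have $\|\mathrm{tr}_RZ\|\le u/t\le1$. Lemma 9 yields
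$$\mathrm{tr}(X-Z)J_\Psi\le24\epsilon t+2/d\le\lambda/2 .$$

(b) By (a), $\Pi\ne0$. So $t<\|X^\Gamma\|\le\alpha$ by Corollary 4.

(c) Let $\mathcal C'$ be the range of $\Pi$, and let $V=\sum_i|i\rangle\otimes V_i$ be its inclusion in $\mathcal R\otimes\mathcal C$. Write $X^\Gamma V=\sum_i|i\rangle\otimes W_i$. Define
$$\Psi'(\rho)=\frac1u\sum_lW_l^\dagger\Psi(\rho)W_l,\qquad X'=\sum_{i,j}|i\rangle\langle j|\otimes V_i^\dagger V_j .$$
We have $\sum_lW_lW_l^\dagger=\mathrm{tr}_R(X^\Gamma\Pi X^\Gamma)\le u\mathbb I$, so $\Psi'$ is $\epsilon$-hiding.

The operator $X'$ is a Gram matrix, hence positive, and
$$\mathrm{tr}_RX'=V^\dagger V=\mathbb I,\qquad\|X'\|=\|\mathrm{tr}_R\Pi\|,\qquad\mathrm{tr}_{C'}X'=(\mathrm{tr}_C\Pi)^T.$$
Because $\Pi\le(X^\Gamma)^2/t^2$, (9) gives $\|X'\|\le u'$ and $\mathrm{tr}_{C'}X'\le\alpha u'\mathbb I$.

Finally, $Z^\Gamma=V(X^\Gamma V)^\dagger$, so $Z_{ij}=V_jW_i^\dagger$ and $(Z^\dagger Z)_{ij}=\sum_lW_lV_i^\dagger V_jW_l^\dagger$. Since $J_\Psi\ge0$ has trace at most 1, Cauchy–Schwarz and (a) give
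$$\mathrm{tr}\,X'J_{\Psi'}=\frac1u\,\mathrm{tr}\,Z^\dagger ZJ_\Psi\ge\frac1u(\mathrm{tr}\,ZJ_\Psi)^2\ge\frac{\lambda^2}{4u}.\qquad∎$$

Correctness enters as follows. Fix a scheme with $f=1-\gamma>0$, and write $J=J_\Phi$ and $J_k=J_{\mathsf{Enc}_k}$. Let $\phi$ be the maximally entangled state and $P_k=(\mathrm{id}\otimes\mathsf{Dec}_k^\dagger)(\phi)$. Then
$$0\le P_k\le\mathbb I,\qquad \mathrm{tr}_RP_k=\mathbb I/d,\qquad \mathrm{tr}\,P_kJ_k\ge f.$$
Put $S=\sum_kP_k$ and $P=S(\mathbb I+S)^{-1}$. The function $x/(1+x)$ is operator monotone, so
$$\tfrac12P_k\le P\le\mathbb I\quad\text{for all }k,\qquad\mathrm{tr}_RP\le\frac{|K|}{d}\,\mathbb I.\tag{10}$$

**Remark.** For $u=\min\{1,d/|K|\}$, Corollary 4 gives $[uP]\le1$, and Lemma 9 gives $fu/2\le12\epsilon+1/d$. So for fixed $\gamma$ and large $s\le n$, no overhead brings the key below $n+s-O(1)$. This is why we measure key length from $n+s$.

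**Theorem 12.** Suppose a weak ITS scheme on $n$ qubits has correctness error $\gamma<1$, overhead $a$, and secrecy error $\epsilon$ with $2^{-n/6}\le\epsilon\le2^{-16}(1-\gamma)^2$. Then
$$\log|K|+a\ge n+2\log(1/\epsilon)+6\log(1-\gamma)-39 .$$

*Proof.* Put $b=48/f$, $\theta=f^2/384$ and $u=(96\epsilon/\theta)^2$, so that $\epsilon^2\le u\le1$. Since $384^3\cdot96^2<2^{39}$, it suffices to derive a contradiction from
$$|K|\,d_C\le\theta d^2/u.\tag{11}$$

*Step 1: restricting the ciphertext space.* Define $\Omega$ and $\Delta$ from $\Phi$ as in Lemma 9. By (8) and duality, $\|\Delta^\dagger(x)\|_2\le4\epsilon\sqrt d\,\|x\|$. Let $\omega_1,\omega_2$ be the states that Theorem 1 provides for $\Delta^\dagger$, and let $Q$ be the spectral projector of $\Omega+\omega_1+\omega_2$ for the interval $[0,b/d]$. Then $Q^\perp=\mathbb I-Q$ has rank at most $3d/b$, and
$$\|\Delta^\dagger(QxQ)\|_2^2\le32\,b\,\epsilon^2\|x\|_2^2 .$$

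Let $G=(d/b)\,QJQ$. Both partial traces of $G$ are at most $\mathbb I$, so $\|\hat G\|\le1$. The map
$$\hat G(x)=\tfrac1b\,Q\Phi(x)Q=\tfrac1b\,\mathrm{tr}(x)\,Q\Omega Q+\tfrac1b\,Q\Delta(x)Q$$
is $\epsilon$-hiding. It is the sum of a map of rank at most one and a map of norm at most $\sqrt{32/b}\,\epsilon\le\epsilon$. Hence all its singular values except the largest are at most $\epsilon$.

*Step 2: a witness below $G$.* We have $\|Q^\perp P_kQ^\perp\|\le\mathrm{tr}\,Q^\perp P_k\le3/b=f/16$. Therefore
$$(\mathrm{tr}\,P_kQJ_kQ)^{1/2}=\|P_k^{1/2}QJ_k^{1/2}\|_2\ge\sqrt f-\sqrt{f/16}\ge\sqrt{f/2}.$$
By (10), $\mathrm{tr}\,PG\ge fd/(4b)=2\theta d$. By (10) and (11), $\mathrm{tr}\,P\le\theta d/u$.

Let $X$ be $u$ times the spectral projector of $G$ for $(u,\infty)$. Then $X\le G$, and
$$\mathrm{tr}\,XG\ge u\,\mathrm{tr}(G-u\mathbb I)_+\ge u\,\mathrm{tr}\,P(G-u\mathbb I)\ge\theta ud .$$
Since $J_{\hat G}=G/d$, the pair $(\hat G,X)$ is a witness of type $(\theta u,u,1)$. For this type, $t=\sqrt u$ and $\theta u\ge96^2\epsilon^2\ge8/d$. So Lemma 11(a) applies, and with $H$ as in its proof,
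$$\mathrm{tr}(G^\Gamma X^\Gamma HX^\Gamma)=\mathrm{tr}\,ZG\ge\theta ud/2.\tag{12}$$

*Step 3: bounding the same trace from above.* Since $X\le G$, we have $\|\hat X\|\le1$ and $\|X\|_2^2\le u\,\mathrm{tr}\,G\le ud$. For $N=|H^\Gamma|$,
$$\|N\|_2=\|H\|_2\le\|X\|_2/t^2\le\sqrt{d/u}.$$
By Step 1, $\hat G\hat G^\dagger$ is an operator of rank at most one and norm at most 1, plus an operator of norm at most $\epsilon^2$. Lemma 5 therefore bounds the left side of (12) by
$$\|\hat N\hat X^\dagger\|+\epsilon^2\|\hat N\hat X^\dagger\|_1\le\|N\|_2+\epsilon^2\|N\|_2\|X\|_2\le\sqrt{d/u}+\epsilon^2d\le2\epsilon^2d.$$
The last step uses $u\ge\epsilon^2$ and $\epsilon^3\ge d^{-1/2}$. Thus $\theta u\le4\epsilon^2$, which contradicts $\theta u\ge96^2\epsilon^2$. ∎

Theorem 12 leaves open whether about $s$ extra qubits could suffice for a key of about $n+s$ bits. Iterating Lemma 11 rules this out. Each round removes about $s$ qubits of overhead and triples the excess of the key over $n+s$.

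**Theorem 13.** Suppose a weak ITS scheme on $n$ qubits has correctness error $\gamma<1$, secrecy error $2^{-s}$, overhead $a$, and $\log|K|\le n+s+e$ with $e\ge0$. Put $q=e+20-2\log(1-\gamma)$. Then, for every integer $j\ge1$ with $3^jq\le\min\{s,3(n-s)\}$,
$$a>js-3^jq .$$

*Proof.* Put $u_0=2^{-s-e}$, $\lambda_0=fu_0/8$ and $\alpha_0=2^{a+3}/f$. By (10), $\mathrm{tr}_R(u_0P)\le\mathbb I$, so $\mathrm{tr}(u_0P)\le2^ad$.

Let $Q$ now be the spectral projector, on $R$, of $\mathrm{tr}_C(u_0P)$ for $[0,\alpha_0]$. Then $Q^\perp$ has rank at most $fd/8$. Since $\mathrm{tr}_CJ=\mathbb I/d$, this gives $\mathrm{tr}\,Q^\perp J\le f/8$. As $\mathrm{tr}\,PJ\ge f/2$,
$$(\mathrm{tr}\,QPQJ)^{1/2}=\|P^{1/2}QJ^{1/2}\|_2\ge\sqrt{f/2}-\sqrt{f/8}=\sqrt{f/8}.$$
Also $\mathrm{tr}_R(QPQ)\le\mathrm{tr}_RP$. Hence $(\Phi,u_0QPQ)$ is a witness of type $(\lambda_0,u_0,\alpha_0)$.

Define $(\lambda_i,u_i,\alpha_i)$ by the recursion of Lemma 11(c), and set $w_i=384\,\epsilon u_i/\lambda_i^2$. The recursion becomes
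$$u_{i+1}=24\epsilon w_i,\qquad\lambda_{i+1}=96\epsilon/w_i,\qquad\alpha_{i+1}=\alpha_iu_{i+1},\qquad w_{i+1}=w_i^3 .$$
Since $w_0=24576\cdot2^e/f^2\le2^{q-5}$, we obtain
$$u_{i+1}\le2^{3^iq-s},\qquad\lambda_{i+1}\ge96\cdot2^{-s-3^iq}.$$
In addition, $u_0\le1$, $\lambda_0\ge8\cdot2^{-s-q}$ and $\alpha_0\le2^{a+q}$.

The assumption on $j$ now gives $u_i\le1$, $u_{i+1}\le1$ and $\lambda_i\ge8/d$ for $0\le i\le j$. So Lemma 11 applies at each of these steps. Part (b) at step $j$ yields
$$-3^{j-1}q\le\log\frac{\lambda_j}{96\epsilon}<\log\alpha_j\le a+q+\frac{3^j-1}{2}\,q-js .$$
The theorem follows because $3^{j-1}+1+(3^j-1)/2\le3^j$. ∎

**Corollary 14.** There is an absolute constant $c$ with the following property. Let $0\le\gamma\le1/2$, $c\le s\le n/6$ and $c\log s\le e\le s-c$. Let $a^*$ be the least overhead of a weak ITS scheme on $n$ qubits with correctness error $\gamma$, secrecy error $2^{-s}$ and $\log|K|\le n+s+e$. Then
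$$\Omega\big(s\log(s/e)\big)\le a^*\le O(s^2/e).$$

*Proof.* For the upper bound, use Theorem 8 with $m$ the least power of two that is at least $12s/e$. Then $3s/m\le e/4$ and $\log m\le\log s\le e/c$, so the key is short enough when $c$ is large.

For the lower bound, suppose first that $e\ge s/54$. Theorem 12 gives $a^*\ge s-e-45\ge(s-e)/2$, and $s\ln(s/e)\le54(s-e)$.

If $e<s/54$, apply Theorem 13 with $j=\lfloor\log_3(s/(2e))\rfloor\ge3$. Here $q\le2e$, so $3^jq\le s$, and $a^*>(j-1)s=\Omega(s\log(s/e))$. ∎

Taking $e=\eta s$ gives (4). For length-preserving schemes, Theorem 13 also extends the range in which about $2n$ key bits are needed, compared with (1).

**Corollary 15.** Let $\gamma<1$, $c_\gamma=20-2\log(1-\gamma)$ and $n\ge4c_\gamma$. A length-preserving weak ITS scheme with correctness error $\gamma$ and secrecy error at most $2^{-3n/4}$ has $\log|K|>2n-c_\gamma$.

*Proof.* Otherwise Theorem 13 applies with $s=3n/4$, $q=n/4$ and $j=1$, and gives $a>0$. ∎

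## V. Discussion

Under weak secrecy, the key length depends on the ciphertext length. For large $s\le n/6$, the coefficient of $s$ in the optimal key length is 2 without overhead, and any fixed coefficient strictly between 1 and 2 costs $\Theta(s)$ extra qubits.

The same holds for the secrecy error at which about $2n$ key bits become necessary. For length-preserving schemes, an error of $2^{-3n/4}$ forces $2n-O(1)$ bits (Corollary 15), while $2^{-n/2}$ does not (Example 2). With linear-length ciphertexts, Theorem 8 saves $\Omega(n)$ key bits at error $2^{-\beta n}$ for every fixed $\beta<1$. So the exponent in Lai and Chung's condition $\epsilon=o(2^{-n})$ cannot be improved, even for polynomial-time schemes.

Three gaps remain:

- The dependence on $\eta$ in (4) is determined only between $\log(1/\eta)$ and $1/\eta$.
- The Dickinson–Nayak conjecture is not settled here for $n/6<s<n/2$.
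- The version of Theorem 8 whose overhead is independent of $n$ relies on the nonexplicit unitaries of Theorem 2.

## References

1. C. E. Shannon, Communication theory of secrecy systems, *Bell Syst. Tech. J.* 28 (1949).
2. P. O. Boykin and V. Roychowdhury, Optimal encryption of quantum bits, *Phys. Rev. A* 67 (2003).
3. A. Ambainis, M. Mosca, A. Tapp and R. de Wolf, Private quantum channels, FOCS 2000.
4. A. Nayak and P. Sen, Invertible quantum operations and perfect encryption of quantum states, *Quantum Inf. Comput.* 7 (2007).
5. C.-Y. Lai and K.-M. Chung, Quantum encryption and generalized quantum Shannon impossibility, arXiv:1801.03656.
6. P. Hayden, D. Leung, P. W. Shor and A. Winter, Randomizing quantum states: constructions and applications, *Commun. Math. Phys.* 250 (2004).
7. A. Ambainis and A. Smith, Small pseudo-random families of matrices: derandomizing approximate quantum encryption, RANDOM 2004.
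8. P. A. Dickinson and A. Nayak, Approximate randomization of quantum states with fewer bits of key, *AIP Conf. Proc.* 864 (2006), arXiv:quant-ph/0611033.
9. G. Aubrun, On almost randomizing channels with a short Kraus decomposition, arXiv:0805.2900.
10. M. H. Temel and B. Škorić, Entropically secure encryption with faster key expansion, arXiv:2201.00188.
11. G. Pisier, *J. Funct. Anal.* 29 (1978); with the stated constant, U. Haagerup, The Grothendieck inequality for bilinear forms on C\*-algebras, *Adv. Math.* 56 (1985).
12. O. Fawzi, P. Hayden and P. Sen, From low-distortion norm embeddings to explicit uncertainty relations and efficient information locking, *J. ACM* 60 (2013), arXiv:1010.3007.
13. A. Buchholz, Operator Khintchine inequality in non-commutative probability, *Math. Ann.* 319 (2001).
14. D. Cariello, A triality pattern in entanglement theory, arXiv preprint (2022).
15. R. F. Werner and A. S. Holevo, Counterexample to an additivity conjecture for output purity of quantum channels, *J. Math. Phys.* 43 (2002).
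16. N. Nisan and A. Wigderson, Hardness vs randomness, *J. Comput. Syst. Sci.* 49 (1994).
17. R. Cleve, D. Leung, L. Liu and C. Wang, Near-linear constructions of exact unitary 2-designs, *Quantum Inf. Comput.* 16 (2016).
18. U. Haagerup and G. Pisier, Bounded linear operators between C\*-algebras, *Duke Math. J.* 71 (1993).
19. U. Haagerup and M. Musat, On the best constants in noncommutative Khintchine-type inequalities, *J. Funct. Anal.* 250 (2007), arXiv:math/0611160.
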